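# Exact Sparsity Thresholds for Dictionary Learning via $\ell_p$-norm Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing an $\ell_p$-norm ($p>2$) recovers an orthogonal dictionary at every sparsity level $\theta<1$ when the nonzero coefficients are Gaussian. In this paper, we ask how much of this is due to sparsity alone, and find two exact thresholds. The first, determined for every real $p>2$, is the level below which the dictionary maximizes the expected objective whatever the magnitudes of the coefficients are. The second, determined for every integer $p\ge3$, is the level below which the population generalized power method (GPM) on the sphere finds an atom from almost every start, for every exchangeable law of the magnitudes. For $p=3,4,5,6$, the first equals $\frac\pi8,\frac13,\frac14,\frac15$ and the second equals $\frac14,\frac13,\frac14,\frac15$. For $2<p<3$, no amount of sparsity protects the GPM. Thus the objective favors small $p$, but $p=4$ is the unique best integer for the algorithm. We also find the exact threshold under Gaussian noise of arbitrary level.

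## 1 INTRODUCTION

*Dictionary learning* looks for a basis $D_0$ in which the data $Y=D_0X$ have sparse coefficients $X$. For an orthogonal $D_0$, Zhai et al. [2] proposed to maximize $\|AY\|_4^4$ over orthogonal matrices $A$. Shen et al. [1] extended this to $\|AY\|_p^p$ for all integers $p>2$. They showed that the global maximizers are close to the dictionary, with or without Gaussian noise, and that the population GPM on the sphere converges to an atom. They recommend $p=3$.

These guarantees assume Bernoulli-Gaussian coefficients, and they hold even when 99% of the coefficients are nonzero. They cannot, therefore, be explained by sparsity alone. Their proofs use the rotation invariance of the Gaussian law, which reduces the expected objective to a function of the support. Coefficients with other magnitudes, such as quantized ones, admit no such reduction. This raises three questions:

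- How sparse must the coefficients be for $\ell_p$-norm maximization to identify the dictionary regardless of their magnitudes?
- Is the same sparsity enough for the GPM to find the atoms?
- Which $p$ tolerates the densest coefficients?

For $p=4$ the answer is classical. Only the sign of the kurtosis matters [7], which gives the threshold $1/3$ for both problems. For general $p$ the objective depends on the whole law of the coefficients, and the two thresholds turn out to differ.

### 1.1 Contributions

- We find the exact sparsity threshold for global convergence of the population GPM, for every integer $p\ge3$ (Theorem 3.1). Below it, the GPM converges linearly to the nearest atom. For $2<p<3$ the threshold is zero.
- We find the exact threshold for correctness of the global maximizers, for every real $p>2$ (Theorem 2.1). Its formula changes at $p=4$ and at $p=6$. The magnitudes may be dependent or deterministic, and the error bound has a dimension-free constant.
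- We show that requiring correctness at every Gaussian noise level caps the latter threshold at $1/3$ and has no other effect (Theorem 2.2).

### 1.2 Notations and Terminologies

**Norms:** $\|\cdot\|_p$ is the entrywise norm, $^*$ is the transpose, and $\mathbb O(n)$ is the orthogonal group, with $n\ge2$.

**Distributions:** For $\theta\in(0,1)$, we write $\xi\sim\mathcal{BR}(\theta)$ if $\xi$ equals $\pm1$ with probability $\theta/2$ each and $0$ otherwise. $G$ is standard Gaussian and $\gamma_p=\mathbb E|G|^p$. Random variables are independent unless stated otherwise.

**Sign-permutation ambiguity:** $\operatorname{dist}(Q)=\min_\Pi\|Q-\Pi\|_F$, where $\Pi$ ranges over signed permutation matrices.

## 2 $\ell_p$-NORM MAXIMIZATION WITH ARBITRARY MAGNITUDES

In this section, we determine when the global maximizers are correct, first without noise and then with it.

### 2.1 Problem Formulation

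A sample is $y=D_0x$, where $D_0\in\mathbb O(n)$ and
$$x_j=\xi_jg_j,\qquad \xi_1,\dots,\xi_n\ \text{i.i.d. }\mathcal{BR}(\theta).$$
The vector of *magnitudes* $g\in(0,\infty)^n$ is independent of $\xi$ and has finite $p$-th moments. Its coordinates may be dependent. This model includes every symmetric i.i.d. law with $\mathbb P(x_j\ne0)=\theta$ and a finite $p$-th moment. We call the case $g_j\equiv1$ *unit magnitudes*.

With $Q=AD_0$, the population problem of [1] is
$$\underset{Q\in\mathbb O(n)}{\text{maximize}}\quad\mathbb E\|Qx\|_p^p.\tag{1}$$

### 2.2 Statistical threshold

Define
$$\theta_p=\begin{cases}\gamma_p^{-2/(p-2)},&2<p\le4,\\ 1/(p-1),&4\le p\le6,\\ 1/(1+2^{p/2-1}),&p\ge6.\end{cases}$$
Since $\log\gamma_p$ is convex and vanishes at $p=2$, $\theta_p$ decreases in $p$. Its limit as $p\downarrow2$ is $\frac12\exp(-\Gamma'(\frac32)/\Gamma(\frac32))=0.482\ldots$

**Theorem 2.1.** *Let $p>2$.*

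*(a) If $\theta<\theta_p$, then for every law of $g$ and every $Q\in\mathbb O(n)$,*
$$\mathbb E\|x\|_p^p-\mathbb E\|Qx\|_p^p\ \ge\ \kappa\mu\operatorname{dist}^2(Q),$$
*where $\mu=\min_j\mathbb Eg_j^p$ and $\kappa=\frac12\min\{1,\frac p2-1\}\,\theta(1-\theta/\theta_p)$.*

*(b) If $\theta>\theta_p$, there is $c>0$ such that, for unit magnitudes and all large $n$, every global maximizer of (1) has $\operatorname{dist}^2(Q)\ge cn$.*

Part (a) gives a finite-sample guarantee in which the magnitudes are fixed arbitrarily in advance.

**Corollary 2.1.** *Let $\theta<\theta_p$ and $\delta\in(0,1)$. Let $X_{jk}=\xi_{jk}g_{jk}$ for $j\le n$, $k\le r$, where the $\xi_{jk}$ are i.i.d. $\mathcal{BR}(\theta)$ and the $g_{jk}\in(0,1]$ are deterministic. Put $\mu=\min_j\frac1r\sum_kg_{jk}^p$. If $r\ge C(p)\,\delta^{-2}n^{p/2+1}\log(n/\delta)$, then with probability at least $1-e^{-n^2}$, every global maximizer $\hat A$ of $\|AD_0X\|_p^p$ over $\mathbb O(n)$ satisfies*
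$$\tfrac1n\operatorname{dist}^2(\hat AD_0)\le2\delta/(\kappa\mu).$$

Both results rest on the following inequality.

**Lemma 2.1** (Sparse Khinchin inequality). *Let $p>2$ and let the $\xi_j$ be i.i.d. $\mathcal{BR}(\theta)$. Then $\mathbb E|\sum_ja_j\xi_j|^p\le\theta\|a\|_2^p$ holds for all $n$ and all $a\in\mathbb R^n$ if and only if $\theta\le\theta_p$.*

*Remark.* The three formulas for $\theta_p$ correspond to three competitors of an atom. For $p<4$, it is first overtaken by an even mixture of very many atoms. For $4<p<6$, it is overtaken by a small perturbation of itself. For $p>6$, it is overtaken by an even mixture of two atoms. The proofs are in Sections A.1–A.3.

### 2.3 Robustness

Let $y_N=D_0x+\eta\,(G_1,\dots,G_n)^*$, and put $\vartheta_p=\min\{\theta_p,1/3\}$.

**Theorem 2.2.** *Let $p>2$. If $\theta<\vartheta_p$, then for every law of $g$ and every $\eta\ge0$, the maximizers of $\mathbb E\|Ay_N\|_p^p$ over $\mathbb O(n)$ are exactly the matrices with $\operatorname{dist}(AD_0)=0$. If $\theta>\vartheta_p$, then for unit magnitudes and some $n$ and $\eta$, none of these matrices is a maximizer.*

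*Remark.* Exponents below $4$ thus lose their advantage in strong noise. The proof is in Section A.4.

## 3 THE GENERALIZED POWER METHOD

In this section, we determine when the GPM converges globally.

### 3.1 The population iteration

As in the convergence analysis of [1], we work on the sphere and take $D_0=I$ without loss of generality. The iteration is
$$a^{(t+1)}=\frac{\nabla F(a^{(t)})}{\|\nabla F(a^{(t)})\|_2},\qquad F(a)=\mathbb E|a^*x|^p.$$
We assume that $g$ is exchangeable, for example i.i.d., so that all atoms have equal strength.

Let $U$ be uniform on $[-1,1]$. Averaging over $\xi_i$ gives
$$\partial_iF(a)=p(p-1)\theta\,a_iK_i(a),\qquad K_i(a)=\mathbb E\Big[g_i^2\Big|a_ig_iU+\sum_{j\ne i}a_jx_j\Big|^{p-2}\Big].\tag{2}$$
Each $K_i$ is positive and continuous on the sphere. One iteration therefore multiplies $a_i/a_j$, the signal-to-orthogonal ratio of [1], by $K_i/K_j$.

### 3.2 Global convergence over the sphere constraint

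For integers $p\ge3$, define
$$\theta_p^{\rm alg}=\begin{cases}1/4,&p=3,\\ 1/(p-1),&p=4,5,6,\\ (p-2)/(p-2+2^{p-2}),&p\ge7.\end{cases}$$

**Proposition 3.1.** *Let $p\ge3$ be an integer, let $\theta<\theta_p^{\rm alg}$, and let $g$ be exchangeable. If $|a_i|>|a_j|$, then $K_i(a)>K_j(a)$.*

In particular, $F$ is Schur-convex in $(a_1^2,\dots,a_n^2)$. This yields global convergence, and the condition on $\theta$ cannot be relaxed.

**Theorem 3.1.**

*(a) Let $p\ge3$ be an integer, let $\theta<\theta_p^{\rm alg}$, and let $g$ be exchangeable. If $|a_i^{(0)}|>|a_j^{(0)}|$ for all $j\neq i$, then $a^{(t)}$ converges linearly to $\operatorname{sign}(a_i^{(0)})e_i$. The asymptotic contraction factor is*
$$(p-1)\,\theta\ \mathbb E[g_1^{p-2}g_2^2]\,/\,\mathbb Eg_1^p.$$

*(b) Let $p\ge3$ be an integer and let $\theta>\theta_p^{\rm alg}$. For unit magnitudes and some $n$, there is a nonempty open set of starting points from which the GPM does not converge to any $\pm e_i$.*

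*(c) If $2<p<3$, the conclusion of (b) holds for every $\theta\in(0,1)$.*

*Remark.* For Gaussian coefficients the factor in (a) is $\theta$, the rate observed in [1]. For $p\ge4$, the failure in (b) already occurs at $n=2$. For $p\le3$, it comes from the lattice structure of sums of many coefficients. At $p=3$, the kurtosis contributes $\frac13-\theta$ to the curvature at the flat vector and the lattice contributes $-\frac1{12}$, which gives $\frac14$. The proofs are in Section B.

## 4 EXAMPLES

The thresholds for small integers are as follows.

| $p$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| Correct maximizers | $\pi/8$ | $1/3$ | $1/4$ | $1/5$ | $1/(1+4\sqrt2)$ | $1/9$ |
| Correct at every noise level | $1/3$ | $1/3$ | $1/4$ | $1/5$ | $1/(1+4\sqrt2)$ | $1/9$ |
| Global convergence of the GPM | $1/4$ | $1/3$ | $1/4$ | $1/5$ | $5/37$ | $3/35$ |

**The level $\theta=0.3$:** Figure 1 of [1] shows recovery at this level for $p=3,4,5,6$. Only $p=4$ keeps both guarantees for all magnitudes. With unit magnitudes, the dictionary is not a maximizer for $p=5,6$. For $p=3$ it is a maximizer, but already for $n=4$ the vector $\frac12(1,1,1,1)$ is a strict local maximizer that traps the GPM (Section B.2).

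## 5 RELATED WORKS

**Dictionary learning:** The guarantees in [1, 2, 3] use the Bernoulli-Gaussian model. More general coefficient laws are handled by linear programming for $\theta=O(n^{-1/2})$ [4], and by sum-of-squares methods for sufficiently sparse coefficients [5]. Jin [6] recently showed that the $\ell_4$-norm has no spurious local maxima on $\mathbb O(n)$.

**Independent component analysis:** The case $p=4$ is the kurtosis contrast [7]. Rohe and Zeng [8] observed that sufficient sparsity forces positive excess kurtosis, and used this to justify varimax rotation. Other contrasts are known to have spurious solutions for some sources [9].

**Sharp moment inequalities:** The closest published result is that of Havrilla and Tkocz [13]. For unit magnitudes, $\theta\ge1/2$ and $p\ge3$, they prove Schur-*concavity* in the squared weights. Schur-convexity is known for Gaussian mixtures [14], and for even $p$ under a condition on the moment sequence [15].

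For $p<4$, Lemma 2.1 uses Haagerup's Fourier method [10] and the distribution-function argument of Nazarov and Podkorytov [11], which Mordhorst [12] carried out for random signs with $2<p<3$. For $p\ge4$, it combines Eaton's conditioning on all but two summands [16] with a sign-change argument in the style of [17].

## 6 CONCLUSIONS

We determined how sparse the coefficients must be for $\ell_p$-norm maximization to work without Gaussian magnitudes. Smaller exponents identify the dictionary at higher densities. Among integers, however, $p=4$ gives the widest range of guaranteed convergence, and no exponent improves on it uniformly in the noise level. Our convergence results concern the population iteration on the sphere. The algorithmic thresholds on $\mathbb O(n)$ and for non-integer $p>3$ are not determined here.

# Supplementary Materials

Throughout, $s=p/2$, $d=s-2$ and $\lambda=(1-\theta)/\theta$. The variable $\varepsilon$ is a random sign, and $W$ has density $\frac34(1-w^2)_+$. The characteristic functions of $\xi$, $U$ and $W$ are
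$$\varphi(u)=1-\theta+\theta\cos u,\qquad \hat U(u)=\frac{\sin u}u,\qquad\hat W(u)=\frac{3(\sin u-u\cos u)}{u^3}.$$
For $p\ge4$ and $z\in[0,1]$, let $\psi(z)=\mathbb E(1+\sqrt z\,\varepsilon)^s$. For $2<p<4$, scaling gives a constant $C_p>0$ with
$$|x|^p=C_p\int_0^\infty\big(\cos xt-1+\tfrac12x^2t^2\big)\,t^{-p-1}dt.\tag{3}$$

## A Correctness of the Global Maximizers

We repeatedly use *thinning*: if $\theta<\theta'$, a $\mathcal{BR}(\theta)$ variable has the law of $\beta\xi'$, where $\beta\sim\mathrm{Ber}(\theta/\theta')$ and $\xi'\sim\mathcal{BR}(\theta')$.

### A.1 Proof of Lemma 2.1 for $p\ge4$

**Two summands.** Let $a_1^2+a_2^2=1$ and $z=(a_1^2-a_2^2)^2$, so that $4a_1^2a_2^2=1-z$. Then
$$|a_1|^p+|a_2|^p=2^{1-s}\psi(z),\qquad\mathbb E|a_1\xi_1+a_2\xi_2|^p=\theta^2\big[\lambda2^{1-s}\psi(z)+\psi(1-z)\big].\tag{4}$$
The last expression equals $\theta$ at $z=1$. Hence the inequality for $n=2$ reads
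$$\psi(1-z)-\psi(0)\le\lambda2^{1-s}\big(\psi(1)-\psi(z)\big).$$
Taking $z=0$ and $z\to1$, and using Lemma C.2, shows that it requires $\lambda\ge\max\{2^{s-1},p-2\}$. This is the condition $\theta\le\theta_p$.

The condition is also sufficient. If $\psi$ is convex, then $\psi(1-z)-\psi(0)\le\psi(1)-\psi(z)$. If $\psi$ is concave, the first of these increments is at most $\psi'(0)(1-z)$ and the second is at least $\psi'(1)(1-z)$.

**Adding a shift.** We claim that for $\theta\le\theta_p$ and all $t\in\mathbb R$,
$$\mathbb E\Big|t+\sum_ja_j\xi_j\Big|^p\le\mathbb E\big|t+\|a\|_2\,\xi_1\big|^p.\tag{5}$$
By conditioning, induction and scaling, it suffices to treat $n=2$, $\|a\|_2=1$ and $a_1a_2\neq0$.

Put $Z=(a_1\xi_1+a_2\xi_2)^2$ and $H_t(y)=\mathbb E|t+\sqrt y\,\varepsilon|^p$. Since $\mathbb EZ=\mathbb E\xi_1^2$, Taylor's formula shows that the right side of (5) minus the left side equals
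$$\int_0^\infty H_t''(y)k(y)\,dy,\qquad k(y)=\theta(1-y)_+-\mathbb E(Z-y)_+.$$
The function $k$ is concave on $[0,1]$ and nonpositive on $[1,\infty)$. Also $k(0)=0$ and $k'(0+)\ge2\theta(1-\theta)-\theta>0$. So there is $y_0>0$ with $k\ge0$ before $y_0$ and $k\le0$ after it.

By Lemma C.1, $H_t''(y)$ is a positive constant times $y^d\omega(y)$, where $\omega(y)=\mathbb E|t/\sqrt y+W|^{p-4}$ is nonincreasing. Therefore
$$\int_0^\infty y^d\omega(y)k(y)\,dy\ge\omega(y_0)\int_0^\infty y^dk(y)\,dy=\omega(y_0)\frac{\theta-\mathbb EZ^s}{s(s-1)}\ge0.$$
This proves (5). The case $t=0$ is the lemma. ∎

### A.2 Proof of Lemma 2.1 for $2<p<4$

For $a_j=n^{-1/2}$, the $p$-th moment tends to $\gamma_p\theta^{s}$, by the central limit theorem and the boundedness of the fourth moments. This limit exceeds $\theta$ when $\theta>\theta_p$, which proves necessity.

For sufficiency, take $\|a\|_2=1$ with all $a_j\ne0$. Thinning and the bound $(\sum a_j^2\beta_j)^s\le\sum a_j^2\beta_j$ reduce the problem to $\theta=\theta_p$. Then $\gamma_p\theta^s=\theta$ and $\varphi>0$. The AM-GM inequality gives
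$$\prod_j\varphi(a_jt)\le\sum_ja_j^2\,\varphi(a_jt)^{1/a_j^2}.\tag{6}$$

Let $\nu(du)=u^{-p-1}du$ on $(0,\infty)$, and define
$$\Delta(\sigma)=\int\big(\varphi(u)^\sigma-e^{-\sigma\theta u^2/2}\big)\,\nu(du).$$
The integral converges absolutely, because the difference is $O(u^4)$ at zero. By (3) and (6), $\Delta(1)=0$ and
$$\mathbb E\Big|\sum_ja_j\xi_j\Big|^p-\theta\le C_p\sum_j|a_j|^{p+2}\Delta(a_j^{-2}).$$
By Fubini's theorem,
$$\Delta(\sigma)=\sigma\int_0^1y^{\sigma-1}N(y)\,dy,\qquad N(y)=\nu\{e^{-\theta u^2/2}<y\}-\nu\{\varphi<y\}.$$
It suffices to find $y_0\in(0,1]$ with $N\ge0$ before $y_0$ and $N\le0$ after it. Indeed, this gives $\Delta(\sigma)\le\sigma y_0^{\sigma-1}\Delta(1)=0$ for $\sigma\ge1$.

**One sign change.** Clearly $N(y)>0$ for $y\le1-2\theta$. Every larger $y<1$ equals $\varphi(u)$ for a unique $u\in(0,\pi)$. With $v=v(u)=\sqrt{-2\log\varphi(u)/\theta}$, we have
$$h(u):=pN(\varphi(u))=v^{-p}-u^{-p}+\sum_{k\ge1}\big[(2\pi k-u)^{-p}-(2\pi k+u)^{-p}\big].$$
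Suppose $h(u)\le0$. The series is positive, so $v>u$. Since $v'>0$,
$$\frac{u^{p+1}h'(u)}p=\sum_{k\in\mathbb Z}\Big|\frac u{u+2\pi k}\Big|^{p+1}-\Big(\frac uv\Big)^{p+1}v'\ \ge\ \sum_{k\in\mathbb Z}\Big|\frac u{u+2\pi k}\Big|^{p+1}-\frac{u^3v'}{v^3}.$$
If $p\le3$, then $\theta<0.485$ and the sum is at least its value at $p=3$. If $p>3$, then $\theta<\pi/8<0.4$ and the sum is at least $1$. In both cases, Lemma C.3(ii) gives $h'(u)>0$.

Thus $h$ stays positive once it is positive. Since $\varphi$ decreases on $(0,\pi)$, the function $N$ has the required sign pattern. ∎

### A.3 Proofs of Theorem 2.1 and Corollary 2.1

**Sharpness.** Let $B_{ij}=Q_{ij}^2$, which is doubly stochastic, and let $\rho=\theta/\theta_p$. Thin from $\theta_p$ and put $L_i=\sum_jB_{ij}\beta_j\in[0,1]$. Applying Lemma 2.1 conditionally on $(\beta,g)$, and then Hölder's inequality, gives
$$\mathbb E|(Qx)_i|^p\le\theta_p\,\mathbb E\Big(\sum_jB_{ij}\beta_jg_j^2\Big)^s\le\theta_p\,\mathbb E\Big[L_i^{s-1}\sum_jB_{ij}\beta_jg_j^p\Big].$$
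We have $L_i^{s-1}\le1-\min\{1,s-1\}(1-L_i)$ and $\mathbb E[\beta_j(1-L_i)]=\rho(1-\rho)(1-B_{ij})$. Summing over $i$ yields
$$\mathbb E\|x\|_p^p-\mathbb E\|Qx\|_p^p\ge2\kappa\mu\sum_{i,j}B_{ij}(1-B_{ij}).$$
By Birkhoff's theorem, $B$ is an average of permutation matrices. Since $B_{ij}\le|Q_{ij}|$,
$$\sum_{i,j}B_{ij}(1-B_{ij})\ge n-\sum_{i,j}B_{ij}|Q_{ij}|\ge n-\max_\pi\sum_i|Q_{i\pi(i)}|=\tfrac12\operatorname{dist}^2(Q).$$
This proves (a).

**Failure.** If $\theta>\theta_p$, some $R\in\mathbb O(k)$ has $\mathbb E\|R\xi\|_p^p>k\theta$. For $p\ge4$, take a plane rotation whose rows violate the two-summand inequality. For $p<4$, take a large normalized Hadamard matrix. Placing $\lfloor n/k\rfloor$ copies of $R$ and an identity block on the diagonal shows that the maximum in (1) is at least $n\theta+c_1n$ for $n\ge k$, with $c_1>0$.

By the Cauchy-Schwarz and classical Khinchin inequalities, $q\mapsto\mathbb E|q^*\xi|^p$ is Lipschitz on the sphere, with a constant $c_2$ depending only on $p$. A maximizer therefore satisfies $c_1n\le c_2\sqrt n\operatorname{dist}(Q)$. This proves (b).

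**Concentration.** The function $f(Q)=\frac1{nr}\|QX\|_p^p$ is an average of $r$ independent terms in $[0,n^{s-1}]$. Each term has mean at most $1$ by (a), and is $pn^{s-1}$-Lipschitz in operator norm. Bernstein's inequality gives
$$\mathbb P\big(|f(Q)-\mathbb Ef(Q)|>\delta/2\big)\le2\exp\big(-r\delta^2/(10n^{s-1})\big).$$
Take a union bound over a net of radius $\delta/(4pn^{s-1})$ and size at most $(12pn^{s-1}/\delta)^{n^2}$. This gives $\sup_Q|f-\mathbb Ef|\le\delta$ with the stated probability. Then $\mathbb Ef$ at $Q=\hat AD_0$ is within $2\delta$ of $\mathbb Ef(I)$. Apply (a) with $g$ a uniformly chosen column of $(g_{jk})$. ∎

### A.4 Proof of Theorem 2.2

**A noisy inequality.** We first show that at $\theta=\vartheta_p$,
$$\mathbb E\Big|\eta G+\sum_ja_j\xi_j\Big|^p\le\mathbb E\big|\eta G+\|a\|_2\,\xi_1\big|^p.\tag{7}$$
For $p\ge4$ this follows from (5). Let $p<4$, so that $\theta=1/3$. Normalize $\|a\|_2=1$, discard zero weights, and put $\varphi_j(t)=\varphi(a_jt)^{1/a_j^2}$. By (3) and (6), it suffices to prove
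$$\int_0^\infty(\varphi_j-\varphi)\,e^{-\eta^2t^2/2}t^{-p-1}dt\le0.$$
The weight decreases to zero and $\varphi_j-\varphi=O(t^4)$. Integration by parts therefore reduces this to $\int_0^T\varphi_j\le\int_0^T\varphi$ for all $T>0$.

Let $w=-\log\varphi$. By Lemma C.3(i), $w'(u)/u=1/(3\Lambda(u))$ decreases on $(0,\pi)$, and hence so does $w(u)/u^2$. Thus $\varphi_j\le\varphi$ on $[0,\pi]$. For $\frac13<y<1$, it follows that
$$\{\varphi>y\}=(-l,l)+2\pi\mathbb Z,\qquad\{\varphi_j>y\}=(-l',l')+\tfrac{2\pi}{|a_j|}\mathbb Z,\qquad l'\le l<\pi.$$
The intervals of the second set are no longer and no closer together, so it has at most as much measure in $[0,T]$ as the first. For $y<\frac13$, the first set is $\mathbb R$. Integrating over $y$ proves (7).

**Correctness.** Let $\theta<\vartheta_p$ and $H(y)=\mathbb E|\eta G+\sqrt y\,\varepsilon|^p$. By Lemma C.1, $H'(y)=\frac{p(p-1)}2\mathbb E|\eta G+\sqrt y\,U|^{p-2}$ is strictly increasing. Thin from $\vartheta_p$ and put $z_j=\beta_jg_j^2$. By (7) and Jensen's inequality,
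$$\mathbb E|(Ay_N)_i|^p-(1-\vartheta_p)H(0)\le\vartheta_p\,\mathbb EH\Big(\sum_jB_{ij}z_j\Big)\le\vartheta_p\sum_jB_{ij}\mathbb EH(z_j).$$
The sum of these bounds over $i$ does not depend on $Q$ and is attained by signed permutations. The last inequality is strict if row $i$ has two nonzero entries, since $\mathbb P(z_j\ne z_k)>0$ for $j\neq k$.

**Failure.** If $\theta>\theta_p$, take $\eta=0$ and use Theorem 2.1(b). Otherwise $\theta>1/3$, and $Z=(\xi_1+\xi_2)/\sqrt2$ satisfies $\mathbb EZ^2=\theta$ and $\mathbb EZ^4=(\theta+3\theta^2)/2>\theta$.

The even smooth function $t\mapsto\mathbb E|G+t|^p$ has fourth derivative $p(p-2)\gamma_p>0$ at zero. Taylor expansion gives $\mathbb E|\eta G+Z|^p>\mathbb E|\eta G+\xi_1|^p$ for large $\eta$. So for $n=2$, the rotation by $\pi/4$ beats every signed permutation. ∎

## B Convergence Result

### B.1 Proof of Proposition 3.1

By symmetry, take $i=1$, $j=2$ and $a_1>a_2\ge0$. Condition on $g_3,\dots,g_n$ and on the unordered pair $\{g_1,g_2\}$. Then $(g_1,g_2)$ is a uniformly random ordering of two fixed positive numbers. Define the even functions
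$$D_q(t)=\mathbb E\big[g_1^2|t+a_1g_1U+a_2x_2|^q\big]-\mathbb E\big[g_1^2|t+a_2g_1U+a_1x_2|^q\big].$$
We must show that $\mathbb ED_{p-2}(T)>0$ for $T=\sum_{k\ge3}a_kx_k$.

For any bounded $T$ independent of $(g_1,g_2,\xi_1,\xi_2)$ and any $q\ge1$, the function
$$\Psi(y_1,y_2)=\mathbb E|T+\sqrt{y_1}\,x_1+\sqrt{y_2}\,x_2|^{q+2}$$
is symmetric. By Lemma C.1 it is $C^1$ on $[0,\infty)^2$, and
$$(\partial_1-\partial_2)\Psi(a_1^2,a_2^2)=\tfrac12(q+2)(q+1)\theta\ \mathbb ED_q(T).\tag{8}$$
We first treat the cubic case, then the case $T=0$, and finally raise the exponent in steps of two.

**Lemma B.1** (The cubic case). *If $\theta<1/4$ and the bounded variable $T$ has a nonnegative characteristic function $R$, then $\mathbb ED_1(T)>0$.*

*Proof.* We show that $\Phi(y)=\mathbb E|T+\sqrt{y_1}\xi_1+\sqrt{y_2}\xi_2|^3$ is strictly convex on $(0,\infty)^2$. Write $\varphi_i,\hat U_i,\hat W_i$ for the values of $\varphi,\hat U,\hat W$ at $\sqrt{y_i}\,t$. Lemma C.1 gives
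$$\partial_i\varphi_i=-\tfrac12\theta t^2\hat U_i,\qquad\partial_i\hat U_i=-\tfrac16t^2\hat W_i,\tag{9}$$
and
$$\partial_1\Phi=3\theta\,\mathbb E|T+\sqrt{y_1}U+\sqrt{y_2}\xi_2|=\frac{3\theta}\pi\int_{\mathbb R}(1-R\hat U_1\varphi_2)\frac{dt}{t^2}.$$
The second derivative of $\Phi$ in a direction $v$ is therefore
$$\frac{3\theta}{2\pi}\int_{\mathbb R}R\,\Big[\tfrac13\hat W_1\varphi_2v_1^2+\tfrac13\hat W_2\varphi_1v_2^2+2\theta\hat U_1\hat U_2v_1v_2\Big]dt.$$
The differentiation is justified because the integrand is bounded and $O(t^{-2})$, locally uniformly in $y$.

Let $\tau(u)=\hat U(u/2)^2$, the Fourier transform of $(1-|x|)_+$, and let $\tau_i=\tau(\sqrt{y_i}\,t)$. Since $\varphi(u)\ge\cos^2(u/2)$, we have $\hat U^2\le\tau\varphi$. Hence
$$2|\hat U_1\hat U_2v_1v_2|\le\tau_1\varphi_2v_1^2+\tau_2\varphi_1v_2^2.$$
As $R\ge0$, it suffices to show that $\int R\varphi_2(\frac13\hat W_1-\theta\tau_1)\,dt>0$, and likewise with the indices exchanged.

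The function $\frac13\hat W-\frac14\tau$ is the Fourier transform of $\frac14|x|(1-|x|)_+\ge0$. Also, $R\varphi_2$ is a characteristic function. Fourier inversion thus gives $\int R\varphi_2(\frac13\hat W_1-\frac14\tau_1)\,dt\ge0$. The remaining term $(\frac14-\theta)\int R\varphi_2\tau_1\,dt$ is positive. This proves strict convexity.

Consequently, $\Psi(y)=\mathbb E\Phi(y_1g_1^2,y_2g_2^2)$ is strictly convex on the segment from $(a_2^2,a_1^2)$ to $(a_1^2,a_2^2)$, and takes equal values at its ends. Its derivative at the second end is therefore positive. Apply (8). ∎

**Lemma B.2** (Two coordinates). *If $p\ge4$ and $\theta<\theta_p^{\rm alg}$, then $D_{p-2}(0)>0$.*

*Proof.* By homogeneity, write $(a_1,a_2)=(\cos\frac\alpha4,\sin\frac\alpha4)$ and $\{g_1,g_2\}=\{\cos\frac\omega4,\sin\frac\omega4\}$, with $\alpha,\omega\in[0,\pi]$. Put
$$z=\cos^2\tfrac\alpha2,\qquad\zeta=\cos^2\tfrac\omega2,\qquad z_\pm=\cos^2\tfrac{\alpha\pm\omega}2.$$
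When both coefficients are nonzero, $|a_1x_1+a_2x_2|$ is uniform over the four values $|\cos\frac{\alpha\pm\omega}4|$ and $|\sin\frac{\alpha\pm\omega}4|$. The first identity in (4) gives
$$\mathbb E|a_1x_1+a_2x_2|^p=\frac{\theta^2}{2^s}\Big[\lambda2^{1-s}\psi(\zeta)\psi(z)+\frac{\psi(z_+)+\psi(z_-)}2\Big].$$

Let $m=\min\psi'$ and $M=\max\psi'$. For $0<z<1$, we have $dz_\pm/dz=\cos\omega\pm\cot\alpha\sin\omega$. The $z$-derivative of the second term in the bracket is thus
$$\cos\omega\,\frac{\psi'(z_+)+\psi'(z_-)}2+\cot\alpha\sin\omega\,\frac{\psi'(z_+)-\psi'(z_-)}2.$$
Since $|z_+-z_-|=\sin\alpha\sin\omega$ and $\sin^2\omega\le4\zeta$, Lemma C.2 bounds this below by
$$-M-2\zeta\max|\psi''|\ \ge\ -M(1+m\zeta)\ \ge\ -M\psi(\zeta).$$
The derivative of the whole bracket is therefore at least $(\lambda2^{1-s}m-M)\psi(\zeta)$.

This constant is positive. Indeed, Lemma C.2 gives $2^{s-1}M/m=\max\{p-2,\,2^{p-2}/(p-2)\}$, and $\theta<\theta_p^{\rm alg}$ says exactly that $\lambda$ exceeds this number. Since $z=(a_1^2-a_2^2)^2$, the claim follows from (8) with $T=0$. The case $a_2=0$ is included, because the bound is uniform and $\Psi$ is $C^1$. ∎

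**Completing the proof.** For $p=3$, the variable $T=\sum_{k\ge3}a_kx_k$ has characteristic function $\prod_k\varphi(a_kg_kt)\ge0$. So Lemma B.1 applies.

For $p\ge4$, we show by induction that $D_{p-2}(t)>0$ for all $t$. Note that $\theta_p^{\rm alg}$ decreases for $p\ge4$. The function $D_2$ is constant, so Lemma B.2 settles $p=4$. For $q\ge3$ we have $D_q''=q(q-1)D_{q-2}$, and hence
$$D_q(t)=D_q(0)+\frac{q(q-1)}2\int_{\mathbb R}(|t|-|u|)_+D_{q-2}(u)\,du.$$
Take $q=p-2$. The first term is positive by Lemma B.2. For $p=5$, the integral is nonnegative by Lemma B.1, since $\theta<1/4$ and a symmetric triangular density has a nonnegative characteristic function. For $p\ge6$, it is nonnegative by the induction hypothesis. ∎

### B.2 Proof of Theorem 3.1

**Convergence.** By (2), the iteration preserves the sign of each coordinate. By Proposition 3.1, it stays in the compact set of unit vectors satisfying $|a_j|\le|a_i|\,|a_j^{(0)}/a_i^{(0)}|$ for all $j\ne i$. On this set, $K_j/K_i$ is bounded by a constant smaller than $1$. Thus every $a_j/a_i$ tends to zero geometrically. The limiting factor is $K_j(e_i)/K_i(e_i)$, where
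$$K_j(e_i)=\theta\,\mathbb E[g_1^{p-2}g_2^2],\qquad K_i(e_i)=\frac{\mathbb Eg_1^p}{p-1}.$$
This proves (a). From now on, we take unit magnitudes.

**Failure for $p=4,5,6$.** Here $K_j(e_i)/K_i(e_i)=(p-1)\theta>1$, so every nonzero ratio $|a_j/a_i|$ grows near $\pm e_i$. Nonzero coordinates remain nonzero. Hence no start with two nonzero coordinates converges to an atom.

**Strict local maximizers are traps.** In the remaining cases, it suffices to find a strict local maximizer $\bar a$ that is not an atom. To see this, note that the GPM map is continuous and fixes $\bar a$. It does not decrease $F$, because $F$ is convex.

Choose a closed neighborhood $V$ of $\bar a$ that contains no atom and on which $\bar a$ is the unique maximizer. Choose a smaller open neighborhood $V'$ that is mapped into $V$. Then $\{a\in V:F(a)>\max_{V\setminus V'}F\}$ is a nonempty open invariant set.

**Failure for $p\ge7$.** Take $n=2$. The $z$-derivative of the moment in (4) at $z=0$ is $\theta^2[\lambda2^{1-s}\psi'(0)-\psi'(1)]$. By Lemma C.2, this is negative for $\theta>\theta_p^{\rm alg}$. So $(1,1)/\sqrt2$ is a strict local maximizer.

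**Failure for $2<p\le3$.** Let $\Phi(y)=\mathbb E|\sum_j\sqrt{y_j}\,\xi_j|^p$. By symmetry, $y=(1,\dots,1)$ is critical on $\{\sum y_j=n\}$, and the Hessian on this hyperplane is $(\partial_{11}-\partial_{12})\Phi$ times the identity. By (3) and (9), this number equals $C_p\theta J_n/8$, where
$$J_n=\int_{\mathbb R}\varphi(t)^{n-2}\chi(t)\,|t|^{3-p}dt,\qquad\chi=\tfrac13\hat W\varphi-\theta\hat U^2.$$
The differentiated integrands are $O(|t|^{1-p})$ at infinity, which justifies the differentiation. Periodizing gives
$$J_n=\int_{-\pi}^\pi\varphi^{n-2}\tilde\chi,\qquad\tilde\chi(t)=\sum_{k\in\mathbb Z}\chi(t+2\pi k)|t+2\pi k|^{3-p},$$
and $\tilde\chi$ is continuous. Since $|\varphi(t)|<1$ for $0<|t|\le\pi$, the weight $\varphi^{n-2}$ concentrates at zero. Thus $J_n<0$ for large $n$ whenever $\tilde\chi(0)<0$.

Now $\chi(0)=\frac13-\theta$, and $\chi(2\pi k)=-(2\pi k)^{-2}$ for $k\neq0$. Therefore
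$$\tilde\chi(0)=\begin{cases}\frac13-\theta-\frac1{12}=\frac14-\theta,&p=3,\\[2pt]-2\sum_{k\ge1}(2\pi k)^{1-p},&2<p<3.\end{cases}$$
So for large $n$, the flat vector is a strict local maximizer if $p=3$ and $\theta>1/4$, and for every $\theta$ if $p<3$. This completes (b) and (c). ∎

*Remark.* The function $\chi$ is the Fourier transform of $\frac14\mathbb E(1-(x-\xi)^2)_+-\frac\theta4(2-|x|)_+$. For $p=3$, inversion gives
$$J_n=\tfrac\pi2\big[(1-3\theta)\,\mathbb P(T=0)-\theta\,\mathbb P(T=1)\big],\qquad T=\xi_3+\dots+\xi_n.$$
For $n=4$ and $\theta=0.3$, the bracket is $0.1\cdot0.535-0.3\cdot0.21<0$, as claimed in Section 4.

## C Technical Lemmas

**Lemma C.1.** *If $f'$ is locally absolutely continuous, then for $y>0$,*
$$\frac d{dy}\mathbb Ef(t+\sqrt y\,\varepsilon)=\tfrac12\mathbb Ef''(t+\sqrt y\,U),\qquad\frac d{dy}\mathbb Ef(t+\sqrt y\,U)=\tfrac16\mathbb Ef''(t+\sqrt y\,W).$$
*Moreover, $\mathbb E|t+W|^q$ is nondecreasing in $|t|$ for $q\ge0$, and $\mathbb E|t+G|^q$ is strictly increasing in $|t|$ for $q>0$.*

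*Proof.* The identities follow from $\mathbb E[\varepsilon h(\varepsilon)]=\mathbb Eh'(U)$ and $\mathbb E[Uh(U)]=\frac13\mathbb Eh'(W)$. For a symmetric unimodal variable $V$ and $r>0$, the probability $\mathbb P(|t+V|>r)$ is nondecreasing in $|t|$, and strictly so for $V=G$. Integrating over $r$ gives the last claims. ∎

**Lemma C.2.** *The function $\psi$ is concave for $4\le p\le6$ and convex for $p\ge6$. Moreover,*
$$2^{s-1}\frac{\psi'(0)}{\psi'(1)}=p-2,\qquad2^{s-1}\frac{\psi'(1)}{\psi'(0)}=\frac{2^{p-2}}{p-2},\qquad2\max|\psi''|\le\psi'(0)\psi'(1).$$

*Proof.* For $p=4$ we have $\psi(z)=1+z$, and the claims are clear. For $d>0$, Lemma C.1 gives
$$\psi'(z)=\frac{s(s-1)}2\,\mathbb E(1+\sqrt z\,U)^d,\qquad\psi''(z)=\psi'(0)\frac{d(d-1)}6\,\mathbb E(1+\sqrt z\,W)^{d-2}.$$
This determines the sign of $\psi''$. It also gives $\psi'(1)=\psi'(0)2^d/(d+1)=(d+2)2^{d-1}$, and hence the two ratios.

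The last expectation is monotone in $z$, because $W$ is centered and a power function is convex or concave. So $|\psi''|$ is largest at an endpoint. The values of $2|\psi''|/\psi'(0)$ at $0$ and $1$ are $d|d-1|/3$ and $2^{d-1}|d-1|/(d+1)$. Both are at most $(d+2)2^{d-1}$. ∎

**Lemma C.3.** *Let $0<u<\pi$.*

*(i) The function $\Lambda(u)=\dfrac{u(2+\cos u)}{3\sin u}$ is increasing.*

*(ii) Let $v=\sqrt{-2\log\varphi(u)/\theta}$. If $\theta\le0.485$, then $u^3v'/v^3<\sum_{k\in\mathbb Z}\big(\frac u{u+2\pi k}\big)^4$. If $\theta\le0.4$, then $u^3v'/v^3<1$.*

*Proof.* Put $x=u/2$, $S=\sin^2x$ and $\alpha_k=\prod_{j=1}^k\frac{2j}{2j+1}$. The standard series $x/(\sin x\cos x)=\sum_{k\ge0}\alpha_kS^k$ gives
$$\Lambda(u)=\frac{x(1-\frac23S)}{\sin x\cos x}=1+\sum_{k\ge2}\frac{k-1}{3k}\alpha_kS^k.$$
This proves (i).

For (ii), put $c=2\theta$ and $w=-\log\varphi=-\log(1-cS)$. From $vv'=\sin u/\varphi$, we obtain
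$$\frac{u^3v'}{v^3}=\frac{x^3\cos x}{\sin^3x}\Big(\frac{\sinh(w/2)}{w/2}\Big)^2.\tag{10}$$

**The case $c\le0.97$.** Since $\sum_k(x+\pi k)^{-4}=(1-\frac23S)/S^2$, the sum in (ii) equals $\Lambda(u)\,x^3\cos x/\sin^3x$. We must therefore bound the last factor of (10) strictly by $\Lambda(u)$.

Comparing Taylor coefficients gives $\sinh^2y\le y^2+\frac13y^2\sinh^2y$. Hence
$$\Big(\frac{\sinh(w/2)}{w/2}\Big)^2\le1+\frac{(cS)^2}{12(1-cS)}=1+\frac1{12}\sum_{k\ge2}c^kS^k.$$
It remains to check that $c^k<4\alpha_k(k-1)/k$ for $k\ge2$. The sequence $\alpha_k\sqrt k$ increases and exceeds $3/4$ at $k=2$. So the right side exceeds $3(k-1)k^{-3/2}$, which is larger than $1$ for $2\le k\le6$. For $k\ge7$ it is larger than $2.5/\sqrt k$, whereas
$$c^k\sqrt k\le e^{-0.03k}\sqrt k\le(0.06e)^{-1/2}<2.5.$$

**The case $c\le0.8$.** The AM-GM inequality and $\sin^{-2}x\ge x^{-2}+\frac13$ give
$$1-cS\ge0.7(1-S)+0.3(1-S/3)\ge2\sqrt{0.21}\ \frac{\sin x\cos x}x.$$
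Thus $dw/dx=2c\sin x\cos x/(1-cS)\le0.8x/\sqrt{0.21}$, and so $w^2\le\frac{16}{21}x^4$. The product formulas for sine and cosine give
$$\log\frac{x^3\cos x}{\sin^3x}=-\sum_{k\ge2}\frac{(4^k-4)\zeta(2k)}k\Big(\frac x\pi\Big)^{2k}\le-\frac{x^4}{15},$$
where $\zeta$ is the Riemann zeta function. Since $\sinh y/y\le e^{y^2/6}$, the logarithm of (10) is at most
$$\frac{w^2}{12}-\frac{x^4}{15}\le\Big(\frac4{63}-\frac1{15}\Big)x^4<0.\qquad∎$$
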